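\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NT}{\mathbb{N}_T^\tau}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Semi-concavity of monotone schemes]{Semi-concavity of monotone schemes for deterministic control problems -- a sharp local estimate}
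\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Finite differences, Hamilton-Jacobi-Bellman equations, optimal control, policy iteration, semi-concavity}

\begin{abstract}
We study the mesh-scale regularity of the finite difference schemes on which policy iteration is run for finite-horizon deterministic control problems. The data are bounded and Lipschitz, the costs are semi-concave, and the dynamics is $C^{1,1}$ in the state. The Hamiltonian may be degenerate and nonsmooth.
Tang, Tran and Zhang asked whether the solution $v^h$ of the centered scheme is semi-concave uniformly in the mesh size $h$. We show that it is not: the worst-case constant has order exactly $h^{-1/2}$.
We also prove that, at the mesh scale and above, the constant can be replaced by an explicit function that is bounded in $L^1_{\rm loc}$ and at almost every point. Consequently the discrete gradients of the centered scheme have uniformly bounded local variation.
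For all monotone Bellman schemes with a fixed stencil and Lipschitz weights, the discrete gradients converge wherever the value function is differentiable, with the optimal rate $h^{1/2}$ in $L^1_{\rm loc}$.
If the minimizer in the Hamiltonian is unique and Lipschitz, the policies of the centered scheme converge at this rate, and a feedback built from the semi-concave envelope of $v^h$ is optimal up to $O(h)$ on average over bounded sets of initial states.
\end{abstract}

\maketitle

\section{Introduction}

Policy iteration (PI) \cite{Howard} computes an optimal feedback by alternating a linear solve with a pointwise minimization. The minimization uses the gradient of the current value. For controlled diffusions, parabolic smoothing provides this gradient \cite{KSS}. For deterministic systems the value function $v$ is in general only Lipschitz, and the iteration is run on a monotone discretization instead. Tang, Tran and Zhang \cite{TTZ} analyzed PI for the centered scheme with artificial viscosity, also known as the Lax-Friedrichs scheme. They proved that PI converges exponentially for each mesh size $h$, and that its limit $v^h$ is within $O(\sqrt h)$ of $v$, which is the rate of Crandall and Lions \cite{CL}. See \cite{CK,GGKTZ} for later work on the iteration.

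A uniform error of order $\sqrt h$ gives no information on difference quotients with step $h$, and hence none on the policy. The usual remedy is semi-concavity. It is inherited by semi-Lagrangian time discretizations \cite{CDI}, and by finite difference schemes when the dynamics does not depend on the state. It underlies the $L^1$ theory of Lin and Tadmor \cite{LT} and its recent extension by Basti and Camilli \cite{BC}. When the dynamics depends on the state, the weights of the scheme vary from point to point and the translation argument breaks down; see \cite{Krylov} for second difference estimates under structural conditions. Convergence of numerical feedbacks was proved in \cite{DS} for a class of problems, in regions where $v$ is smooth. In \cite[Theorems 3.4 and 4.3]{TTZ} it is proved almost everywhere, without a rate, for a $C^2$ uniformly concave Hamiltonian and a $C^4$ terminal cost. These hypotheses exclude underactuated systems and bang-bang problems. Without them, \cite[Theorem 3.5]{TTZ} gives
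\begin{equation}\label{weak}
v^h(t,x+y)+v^h(t,x-y)-2v^h(t,x)\le C(|y|^2+\sqrt h),
\end{equation}
and the concluding section of \cite{TTZ} asks whether $v^h$ is semi-concave.

In this paper we answer that question, and we prove an estimate that takes the place of semi-concavity. We assume bounded Lipschitz data, semi-concave costs, and dynamics that is $C^{1,1}$ in the state. The answer is negative. The semi-concavity constant of $v^h(t,\cdot)$ on $\R^d$ is $O(h^{-1/2})$, and this order is attained in one dimension under all the hypotheses of \cite[Theorem 3.5]{TTZ} (Theorem \ref{T.constant}). The example uses increments $h/2$ for the semi-discrete scheme. For the discrete space-time scheme with the largest allowed time step, it lies on the grid.

The replacement is local. Let $\rho_h$ be an exponential kernel of width $\sqrt h$, and put
\[
\Lambda_h=1+h^{-1}|v-\rho_h*v|,
\]
with convolution in space. This function depends only on the exact solution at the given time. It is bounded in $L^1_{\rm loc}$, and at almost every point, uniformly in $h$. We prove that
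\begin{equation}\label{intro}
|\nabla^hv^h-\nabla v|\le C\sqrt h\,\Lambda_h,\qquad
v^h(t,x+y)+v^h(t,x-y)-2v^h(t,x)\le C\Lambda_h(t,x)|y|^2
\end{equation}
for $|y|\ge h/2$ (Theorems \ref{T.main} and \ref{T.semi}). The first inequality holds for all monotone Bellman schemes with a fixed stencil and Lipschitz weights, including the upwind scheme. The second holds for the centered scheme. In the discrete space-time setting, both hold for the PI iterates after a number of steps of order $1/h$.

It follows that the discrete gradients converge at every point of differentiability of $v(t,\cdot)$, with the optimal rate $h^{1/(2s)}$ in $L^s_{\rm loc}$ for $1\le s<\infty$. For the centered scheme they are also bounded in $BV_{\rm loc}$, uniformly in $h$ (Theorem \ref{T.grad}). If the minimizer in the Hamiltonian is unique and Lipschitz, these properties pass to the policies of the centered scheme, with no strict concavity assumption. We also construct controls whose true cost exceeds the optimum by $O(h)$ on average over bounded sets of initial states. A randomized open-loop control achieves this under the standing assumptions alone (Theorem \ref{T.replay}). A feedback achieves it when the minimizer is unique and Lipschitz (Theorem \ref{T.feedback}).

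To our knowledge, \eqref{intro} gives the first gradient rate and the first $BV$ bound for these schemes that allow state-dependent dynamics and degenerate Hamiltonians in any dimension. The proof uses the Markov chain interpretation of the scheme \cite{KD}, and a costate defined by conditional expectation as in the stochastic maximum principle \cite{Bismut}. A coupling bounds the defect of semi-concavity by the fluctuation of this costate. The main step is an inequality that bounds the fluctuation by half of itself plus $C\sqrt h\Lambda_h$. As an ingredient we obtain $|v^h-v|\le Ch\Lambda_h$. This should be compared with the $L^1$ estimates of \cite{LT,BC}, and with the almost everywhere rate of \cite{LTY} for viscous quadratic equations.

Section \ref{sc2} introduces the schemes and the function $\Lambda_h$. Section \ref{sc3} proves the local estimate for discrete space-time schemes. Section \ref{sc4} treats semi-discrete schemes and contains the counterexample. The consequences for policies are in Section \ref{sc5}, and Section \ref{sc6} lists what remains open.

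\section{Setup and preliminary results}\label{sc2}

Let $T>0$ and let $A\subset\R^m$ be compact. For a measurable control $a:[t,T]\to A$, let $x(\cdot)$ solve $\dot x(s)=f(s,x(s),a(s))$ with $x(t)=x$, and put
\[
J(t,x,a):=\int_t^Tc(s,x(s),a(s))\,ds+q(x(T)),\qquad v(t,x):=\inf_{a(\cdot)}J(t,x,a).
\]
The value function is the viscosity solution of
\begin{equation}\label{HJ}
\partial_tv+H(t,x,\nabla v)=0,\quad v(T,\cdot)=q,\qquad H(t,x,p):=\min_{a\in A}\,[c(t,x,a)+p\cdot f(t,x,a)].
\end{equation}

A function $g$ on $\R^d$ is \emph{$K$-semi-concave} if $g-K|\cdot|^2$ is concave. Its superdifferential $D^+g(x)$ is then the nonempty set of $p$ such that $g(x+y)\le g(x)+p\cdot y+K|y|^2$ for all $y$. The assumptions are numbered as in \cite{TTZ}; our (A3) asks slightly less of $c$.
\begin{itemize}
\item[(A1)] The functions $c,f,q$ are bounded and Lipschitz in all variables.
\item[(A2)] The minimum in \eqref{HJ} is attained at a single point $\alpha(t,x,p)$, and $\alpha$ is Lipschitz on $[0,T]\times\R^d\times\R^d$.
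\item[(A3)] The functions $q$ and $c(t,\cdot,a)$ are semi-concave, and $f(t,\cdot,a)$ is bounded in $W^{2,\infty}(\R^d)$, uniformly in $(t,a)$.
\end{itemize}
Conditions (A1) and (A3) are in force throughout, and (A2) is used only where stated. The functions $J(t,\cdot,a)$ are then uniformly semi-concave, so $v(t,\cdot)$ is $K$-semi-concave with $K$ independent of $t$. Moreover $v$ is bounded and Lipschitz, and it satisfies \eqref{HJ} almost everywhere; see \cite[Chapter 7]{CS}. We write $D^+v(t,x)$ for the superdifferential in space.

We use the notation $\delta_y^2\varphi(x):=\varphi(x+y)+\varphi(x-y)-2\varphi(x)$ and
\[
D_i^h\varphi:=\frac{\varphi(\cdot+he_i)-\varphi}{h},\qquad
\nabla^h_i\varphi:=\frac{\varphi(\cdot+he_i)-\varphi(\cdot-he_i)}{2h},\qquad
\Delta^h\varphi:=\sum_{i=1}^d\frac{\delta^2_{he_i}\varphi}{h^2}.
\]
A \emph{grid} is a translate of $h\Z^d$, and $B_R$ is the ball of radius $R$ about the origin. We always take $h\in(0,1)$ with $h\|D_xf\|_\infty\le1/2$. Constants $C$ depend on $d$, on $T$, on the bounds in the assumptions used, and on the stencil and weights below. They never depend on $h$, on the time step, or on the point $(t,x)$.

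\subsection{Semi-discrete schemes}
A \emph{monotone scheme} consists of a finite set $\calE\subset\Z^d\setminus\{0\}$ and bounded Lipschitz weights $r_e(t,x,a)\ge0$, $e\in\calE$, with $\sum_er_e\,e=f$. Put
\[
\calL_{t,a}\varphi(x):=\frac1h\sum_{e\in\calE}r_e(t,x,a)\big(\varphi(x+he)-\varphi(x)\big).
\]
The semi-discrete solution $v^h$ is defined on $[0,T]\times\R^d$ by
\begin{equation}\label{semi}
\partial_tv^h(t,x)+\min_{a\in A}\big[c(t,x,a)+\calL_{t,a}v^h(t,\cdot)(x)\big]=0,\qquad v^h(T,\cdot)=q.
\end{equation}
This is a Lipschitz ordinary differential equation in the space of bounded uniformly continuous functions, so it has a unique solution.

The upwind scheme has $\calE=\{\pm e_i\}$ and $r_{\pm e_i}=\max\{\pm f_i,0\}$. The \emph{centered scheme} has the same stencil and $r_{\pm e_i}=N\pm f_i/2$, where $N\ge\max\{1,\|f\|_\infty/2\}$. In that case \eqref{semi} is the equation studied in \cite{TTZ}:
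\begin{equation}\label{LF}
\partial_tv^h+H(t,x,\nabla^hv^h)=-Nh\Delta^hv^h.
\end{equation}
A nonnegative $g\in W^{2,\infty}(\R^d)$ satisfies Glaeser's inequality $|\nabla g|^2\le2\|D^2g\|_\infty\,g$. For the centered scheme this gives
\begin{equation}\label{glaeser}
|\nabla_xf_i|^2\le C\min\{r_{e_i},r_{-e_i}\},\qquad\text{and $\sqrt{r_{\pm e_i}}$ is Lipschitz in $x$.}
\end{equation}

\subsection{Discrete space-time schemes}
Fix $\nu\ge\max\{1,\sup\sum_er_e\}$, with $\nu=2dN$ for the centered scheme. Let $0<\tau\le h/\nu$, and let $\NT$ be the set of nonnegative times $T-k\tau$, $k=0,1,\dots$. Put $\calE_0:=\calE\cup\{0\}$ and
\[
\kappa_e:=\frac\tau h\,r_e\quad(e\in\calE),\qquad\kappa_0:=1-\sum_{e\in\calE}\kappa_e\ge0.
\]
The operators
\[
\calF_{t,a}\varphi(x):=\tau c(t,x,a)+\sum_{e\in\calE_0}\kappa_e(t,x,a)\varphi(x+he)
\]
are monotone and commute with the addition of constants. The discrete solution $V$ is defined on $\NT\times\R^d$ by
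\begin{equation}\label{disc}
V(t-\tau,x)=\min_{a\in A}\calF_{t,a}V(t,\cdot)(x),\qquad V(T,\cdot)=q.
\end{equation}

A \emph{policy} is a Borel map $\mu:\NT\times\R^d\to A$. Its \emph{value} $W$ solves \eqref{disc} with $a=\mu(t,x)$ in place of the minimum. We have $V\le W$ and $|V|,|W|\le C$. We call $\mu$ \emph{accurate} if $W\le V+h^2$ everywhere. A Borel selection of minimizers in \eqref{disc} is accurate, with $W=V$.

PI starts from any policy $\mu_0$. Given the value $V_j$ of $\mu_j$, it takes $\mu_{j+1}(t,x)$ to be a minimizer of $a\mapsto\calF_{t,a}V_j(t,\cdot)(x)$. The next lemma is the classical comparison of PI with value iteration \cite{Puterman}. It is a uniform norm version of \cite[Theorem 4.1]{TTZ}.

\begin{lemma}\label{L.PI}
We have $0\le V_j-V\le C2^{-j}\exp(\nu T/h)$. In particular $\mu_j$ is accurate for $j\ge C/h$.
\end{lemma}

\begin{proof}
Monotonicity gives $V_{j+1}\le V_j$. With $\theta:=\nu\tau/h\le1$, write $\calF_{t,a}=(1-\theta)I+\theta\calT_{t,a}$, where $\calT_{t,a}\varphi:=\varphi+\frac h\nu(c+\calL_{t,a}\varphi)$ is also monotone. Then
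\[
V_{j+1}(t-\tau,\cdot)\le(1-\theta)V_{j+1}(t,\cdot)+\theta\min_a\calT_{t,a}V_j(t,\cdot).
\]
Hence $\eps_j(t):=\sup_x(V_j-V)(t,x)$ satisfies $\eps_{j+1}(t-\tau)\le(1-\theta)\eps_{j+1}(t)+\theta\eps_j(t)$. Since $\eps_j(T)=0$ and $\eps_0\le C$, induction gives $\eps_j(T-k\tau)\le C2^{-j}(1+\theta)^k$.
\end{proof}

\subsection{The local modulus}
Let $\rho_h(z)$ be the probability density on $\R^d$ proportional to $\exp(-|z|/\sqrt h)$, and define
\[
\Lambda_h(t,x):=1+h^{-1}\big|v(t,x)-(\rho_h*v(t,\cdot))(x)\big|.
\]

\begin{lemma}\label{L.Lambda}
Let $p\in D^+v(t,x)$.
\begin{enumerate}[\rm(a)]
\item For all $z\in\R^d$, $\ v(t,x)+p\cdot z-v(t,x+z)\le Ch\Lambda_h(t,x)\exp(|z|/\sqrt h)$.
\item If $|x'-x|\le\lambda\sqrt h$ and $p'\in D^+v(t,x')$, then
\[
\Lambda_h(t,x')\le C_\lambda\Lambda_h(t,x)\qquad\text{and}\qquad|p'-p|\le C_\lambda\sqrt h\,\Lambda_h(t,x).
\]
\item We have $\Lambda_h\le Ch^{-1/2}$. For $R\ge1$ and every grid $G$,
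\[
\int_{B_R}\Lambda_h(t,x)\,dx+h^d\sum_{x\in G\cap B_R}\Lambda_h(t,x)\le CR^d.
\]
\item For each $t$, $\sup_h\Lambda_h(t,x)<\infty$ for almost every $x$. If $v(t,\cdot)$ is differentiable at $x$ and $(t_h,x_h)\to(t,x)$ as $h\to0$, then $\sqrt h\,\Lambda_h(t_h,x_h)\to0$, and every $p_h\in D^+v(t_h,x_h)$ tends to $\nabla v(t,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u:=v(t,\cdot)$ and $\Lambda:=\Lambda_h(t,x)$. The function
\[
\psi(z):=u(x)+p\cdot z+K|z|^2-u(x+z)
\]
is convex and nonnegative, and $\psi(0)=0$. With $K':=Kh^{-1}\int|z|^2\rho_h\,dz$, which does not depend on $h$, we have
\begin{equation}\label{psi}
(u-\rho_h*u)(x+z)+K'h=(\rho_h*\psi-\psi)(z)\ge0.
\end{equation}
In particular $\int\psi\rho_h\le Ch\Lambda$. By convexity, $\psi(z)$ is at most the mean of $\psi$ over the ball of radius $\sqrt h$ about $z$. That mean is at most $C\exp(|z|/\sqrt h)\int\psi\rho_h$. This bounds $\psi$ and proves (a).

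For (b), put $z:=x'-x$. The first claim follows from \eqref{psi} and $\rho_h*\psi(z)\le\exp(\lambda)\int\psi\rho_h$. The vector $p+2Kz-p'$ is a subgradient of $\psi$ at $z$. Its length is therefore at most $h^{-1/2}$ times the supremum of $\psi$ over the ball above, which gives the second claim.

The first bound in (c) holds because $u$ is Lipschitz. By \eqref{psi}, $h\Lambda_h\le u-\rho_h*u+Ch$. Let $\varphi\ge0$ be a smooth cutoff, equal to $1$ on $B_R$ and supported in $B_{2R}$, with $|D^2\varphi|\le C$. Then
\[
\int\varphi\,(u-\rho_h*u)=\int u\,(\varphi-\rho_h*\varphi)\le ChR^d.
\]
This bounds the integral, and the sum follows by (b).

By Alexandrov's theorem, $u$ has a second order Taylor expansion at almost every $x$. At such a point $\psi(z)\le C_x|z|^2$ for all $z$, so $\Lambda_h(t,x)$ is bounded in $h$.

Finally, the graph of $D^+v$ is closed. So at a point of differentiability, all supergradients at nearby points $(t',x')$ are close to $p=\nabla v(t,x)$. Hence $h^{-1/2}[v(t_h,x_h+\sqrt hz)-v(t_h,x_h)]\to p\cdot z$ for each $z$. Dominated convergence and the symmetry of $\rho_h$ complete the proof of (d).
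\end{proof}

\section{Analysis of discrete space-time schemes}\label{sc3}

\subsection{The local estimate}
The main result of the paper is the following.

\begin{theorem}\label{T.main}
Assume {\rm(A1)} and {\rm(A3)}. Let $W$ be the value of an accurate policy for a monotone scheme. Let $t\in\NT$, $x\in\R^d$, $p\in D^+v(t,x)$ and $\Lambda:=\Lambda_h(t,x)$.
\begin{enumerate}[\rm(i)]
\item We have $-Ch\Lambda\le W(t,x)-v(t,x)\le Ch$.
\item For $|y|\le\lambda h$,
\[
|W(t,x+y)-W(t,x)-p\cdot y|\le C_\lambda h^{3/2}\Lambda.
\]
\item For the centered scheme there is $\pi\in\R^d$ with $|\pi-p|\le C\sqrt h\Lambda$ such that, for all $y\in\R^d$,
\[
W(t,x+y)\le W(t,x)+\pi\cdot y+C|y|^2+Ch(|y|+h)\Lambda.
\]
In particular $\delta_y^2W(t,x)\le C\Lambda|y|^2$ for $|y|\ge h/2$.
\end{enumerate}
\end{theorem}

We begin with the upper bound in (i), which is a standard consequence of the semi-concavity of $v$.

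\begin{lemma}\label{L.upper}
We have $W\le v+Ch$ on $\NT\times\R^d$.
\end{lemma}

\begin{proof}
Take a control $a(\cdot)$ on $[t-\tau,t]$. Let $x(\cdot)$ be its trajectory from $(t-\tau,x)$, let $x':=x(t)$, and let $p'\in D^+v(t,x')$. Since $\sum_e\kappa_e|x+he-x'|^2\le C\tau h$, for each $s$ we have
\[
\min_a\calF_{t,a}v(t,\cdot)(x)\le\tau c(t,x,a(s))+v(t,x')+p'\cdot\big(x+\tau f(t,x,a(s))-x'\big)+C\tau h.
\]
Average over $s\in[t-\tau,t]$. By (A1), the resulting right side is at most
\[
\int_{t-\tau}^tc(s,x(s),a(s))\,ds+v(t,x')+C\tau h.
\]
The dynamic programming principle now gives $\min_a\calF_{t,a}v(t,\cdot)\le v(t-\tau,\cdot)+C\tau h$. By induction $V\le v+Ch$, and $W\le V+h^2$.
\end{proof}

\subsection{The Markov chain and its costate}\label{ss.chain}
Fix the accurate policy $\mu$ and a point $(t,x)$. Put $t_k:=t+k\tau$, with $t_n=T$. Define a Markov chain by $Y_0=x$, $a_k:=\mu(t_{k+1},Y_k)$, and
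\[
Y_{k+1}=Y_k+he\quad\text{with probability }\kappa_e(t_{k+1},Y_k,a_k),\qquad e\in\calE_0.
\]
There are finitely many paths. We write $\E_k$ and $\Var_k$ for expectation and variance given $Y_0,\dots,Y_k$, and $\|\cdot\|_2$ for the norm in mean square. Let
\[
f_k:=f(t_{k+1},\cdot,a_k),\qquad g_k:=\tau c(t_{k+1},\cdot,a_k)\quad(k<n),\qquad g_n:=q.
\]
The Lipschitz and semi-concavity constants of $g_0,\dots,g_n$ have sum at most $C$. The cost $\calC:=\sum_{k\le n}g_k(Y_k)$ has mean $W(t,x)$.

The noise $m_{k+1}:=Y_{k+1}-Y_k-\tau f_k(Y_k)$ satisfies
\[
\E_km_{k+1}=0,\qquad|m_{k+1}|\le Ch,\qquad\E_k|m_{k+1}|^2\le C\tau h.
\]
We carry it back to the initial time by the linearized dynamics. Put $M_0:=I$, $\zeta_0:=0$, and
\[
M_{k+1}:=(I+\tau Df_k(Y_k))M_k,\qquad\zeta_{k+1}:=\zeta_k+M_{k+1}^{-1}m_{k+1}.
\]
The matrices $M_k^{\pm1}$ are bounded by $C$, and $M_{k+1}$ is known at step $k$. Thus $\zeta$ is a martingale. For each coordinate $i$ and each real $\lambda$, Taylor's formula gives
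\[
\E_k\exp\big(\lambda(\zeta^i_{k+1}-\zeta^i_k)/\sqrt h\big)\le1+C_\lambda\tau.
\]
By Doob's inequality, $\zeta_*:=\max_k|\zeta_k|$ satisfies
\begin{equation}\label{expmom}
\big\|\exp(\zeta_*/\sqrt h)\big\|_2\le C.
\end{equation}

Choose $\gamma_k\in D^+g_k(Y_k)$ as a fixed function of $(t_k,Y_k)$, and set
\[
\ell_k:=M_k^{\top}\gamma_k,\qquad L_k:=\sum_{j\le k}\ell_j,\qquad P_k:=\E_kL_n.
\]
Then $P$ is a martingale, and $|L_k|,|P_k|\le C$. Define the costate and its fluctuation by
\[
\pi(t,x):=P_0,\qquad\sigma(t,x):=\|P_n-P_0\|_2.
\]
Restarting the chain at step $k+1$ shows that
\begin{equation}\label{markov}
P_{k+1}=L_k+M_{k+1}^\top\pi(t_{k+1},Y_{k+1}),\qquad\sigma(t_{k+1},Y_{k+1})^2\le C\,\E_{k+1}|P_n-P_{k+1}|^2.
\end{equation}

We use the actions of the chain in two ways. First we apply them to the deterministic system. Let $a^Y$ be the control equal to $a_k$ on $[t_k,t_{k+1})$.

\begin{lemma}\label{L.lin}
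On every path, and for every $\xi\in\R^d$,
\[
J(t,x+\xi,a^Y)\le\calC+\sum_{k\le n}\ell_k\cdot(\xi-\zeta_k)+C(|\xi|^2+\zeta_*^2+h).
\]
\end{lemma}

\begin{proof}
Let $Z_0:=x+\xi$ and $Z_{k+1}:=Z_k+\tau f_k(Z_k)$. The error bound for Euler's method gives $J(t,x+\xi,a^Y)\le\sum_kg_k(Z_k)+C\tau$. The difference $D_k:=Z_k-Y_k$ satisfies
\[
D_{k+1}=(I+\tau Df_k(Y_k))D_k-m_{k+1}+\eps_k,\qquad|\eps_k|\le C\tau\min\{|D_k|,|D_k|^2\}.
\]
Hence $M_k^{-1}D_k=\xi-\zeta_k+\sum_{j<k}M_{j+1}^{-1}\eps_j$. The linear bound on $\eps_j$ and Gronwall's inequality give $|D_k|\le C(|\xi|+\zeta_*)$. The quadratic bound then gives
\[
|D_k-M_k(\xi-\zeta_k)|\le C(|\xi|+\zeta_*)^2.
\]
It remains to insert this in the supergradient inequality for $g_k$ at $Y_k$, and to sum over $k$.
\end{proof}

Next we apply the same actions to a second copy of the chain.

\begin{lemma}\label{L.couple}
For all $y\in\R^d$,
\[
W(t,x+y)\le W(t,x)+\pi(t,x)\cdot y+C(|y|^2+h^2)+C\sigma(t,x)\sqrt{h|y|}.
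\]
For the centered scheme, $\sqrt{h|y|}$ may be replaced by $\sqrt h\,(|y|+h)$.
\end{lemma}

\begin{proof}
Let $X_0:=x+y$. Given the history $\calG_k$ of the pair $(X,Y)$, let $X$ move by $he$ with probability $\kappa_e^X:=\kappa_e(t_{k+1},X_k,a_k)$. Write $\kappa_e^Y$ for the corresponding probability for $Y$. Couple the two moves so that both equal $he$ with probability $\min\{\kappa_e^X,\kappa_e^Y\}$. The transition law of $Y$ is unchanged, so $P$ is also a martingale for $(\calG_k)$. By \eqref{disc} and accuracy,
\begin{equation}\label{c1}
W(t,x+y)\le h^2+\E\sum_{k\le n}g_k(X_k).
\end{equation}

Put $\Xi_k:=X_k-Y_k$. Given $\calG_k$, the moves differ with probability at most $C\frac\tau h|\Xi_k|$, and in that case $|\Xi_{k+1}-\Xi_k|\le Ch$. Therefore
\[
\E|\Xi_{k+1}|\le(1+C\tau)\E|\Xi_k|,\qquad\E|\Xi_{k+1}|^2\le(1+C\tau)\E|\Xi_k|^2+C\tau h\,\E|\Xi_k|.
\]
It follows that
\begin{equation}\label{c2}
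\E|\Xi_k|\le C|y|,\qquad\E|\Xi_k|^2\le C(|y|^2+h^2).
\end{equation}
With $\eta_k:=M_k^{-1}\Xi_k$, semi-concavity of the $g_k$ gives
\begin{equation}\label{c3}
\E\sum_kg_k(X_k)\le W(t,x)+\E\sum_k\ell_k\cdot\eta_k+C(|y|^2+h^2).
\end{equation}

Sum by parts, and condition the $k$th term on $\calG_{k+1}$. This yields
\begin{align*}
\E\sum_k\ell_k\cdot\eta_k=P_0\cdot y&+\sum_{k<n}\E\big[(P_k-L_k)\cdot(\eta_{k+1}-\eta_k)\big]\\
&+\sum_{k<n}\E\big[(P_{k+1}-P_k)\cdot M_{k+1}^{-1}(\Xi_{k+1}-\Xi_k)\big].
\end{align*}
In the last sum we dropped the $\calG_k$-measurable vector $(M_{k+1}^{-1}-M_k^{-1})\Xi_k$, which is orthogonal to $P_{k+1}-P_k$. Since
\[
\E[\eta_{k+1}-\eta_k\,|\,\calG_k]=\tau M_{k+1}^{-1}\big(f_k(X_k)-f_k(Y_k)-Df_k(Y_k)\Xi_k\big)=O(\tau|\Xi_k|^2),
\]
the first sum on the right is at most $C(|y|^2+h^2)$.

For the last sum, condition on $\calG_k$ and on the move $he$ of $Y$. These determine $P_{k+1}-P_k$. The conditional probability that $X$ moves differently is $\chi_k:=(\kappa_e^Y-\kappa_e^X)_+/\kappa_e^Y$. We have
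\[
\E[\chi_k^2\,|\,\calG_k]=\sum_{e:\,\kappa_e^Y>0}\frac{(\kappa_e^Y-\kappa_e^X)_+^2}{\kappa_e^Y}\le C\frac\tau h|\Xi_k|^\beta.
\]
In general this holds with $\beta=1$, because $(\kappa_e^Y-\kappa_e^X)_+\le\kappa_e^Y$. For the centered scheme it holds with $\beta=2$, because $\kappa_0$ is constant and \eqref{glaeser} gives $(r_e(Y_k)-r_e(X_k))_+\le C\sqrt{r_e(Y_k)}\,|\Xi_k|$. By the Cauchy-Schwarz inequality, the last sum is at most
\[
Ch\sum_{k<n}\E\big[|P_{k+1}-P_k|\,\chi_k\big]\le C\sqrt h\,\sigma(t,x)\max_k\big(\E|\Xi_k|^\beta\big)^{1/2}.
\]
Combining this with \eqref{c1}--\eqref{c3} proves the lemma.
\end{proof}

\subsection{Concentration of the costate}
The trivial bound $\sigma\le C$ already improves \eqref{weak}. The next proposition shows that $\sigma$ is much smaller at most points.

\begin{proposition}\label{P.key}
In the setting of Theorem \ref{T.main}, we have $v(t,x)-W(t,x)\le Ch\Lambda$ and
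\[
\|P_n-p\|_2\le C\sqrt h\,\Lambda.
\]
In particular $|\pi(t,x)-p|+\sigma(t,x)\le C\sqrt h\,\Lambda$.
\end{proposition}

\begin{proof}
\emph{Step 1: a pathwise inequality.}
Apply Lemma \ref{L.lin} with $\xi=\zeta_n+z$. This $\xi$ depends on the whole path, which is allowed because the lemma is a pathwise statement. We have
\[
\sum_{k\le n}\ell_k\cdot(\zeta_n+z-\zeta_k)=P_n\cdot z+\sum_{k<n}L_k\cdot(\zeta_{k+1}-\zeta_k).
\]
Bound $J(t,x+\xi,a^Y)$ below by $v(t,x+\xi)$, and use Lemma \ref{L.Lambda}(a). We obtain, for every path and every $z\in\R^d$,
\begin{equation}\label{star}
(p-P_n)\cdot z\le W(t,x)-v(t,x)+\calM+Ch\Lambda\exp\big((\zeta_*+|z|)/\sqrt h\big),
\end{equation}
where
\[
\calM:=\calC-W(t,x)+\sum_{k<n}(L_k-p)\cdot(\zeta_{k+1}-\zeta_k).
\]
The quadratic terms of Lemma \ref{L.lin} have been absorbed in the exponential. Since $\E\calM=0$, taking $z=0$ and using \eqref{expmom} gives $v(t,x)-W(t,x)\le Ch\Lambda$.

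\emph{Step 2: the size of $\calM$.}
We claim that
\begin{equation}\label{Mbound}
\|\calM\|_2\le C_1\big(\sqrt h\,\|P_n-p\|_2+h\big).
\end{equation}
Put $U_k(y):=W(t_{k+1},y)+(L_k-p)\cdot M_{k+1}^{-1}y$, a function that is known at step $k$. Since $W(t_k,Y_k)=g_k(Y_k)+\E_kW(t_{k+1},Y_{k+1})$, we have
\[
\calM=\sum_{k<n}\big(U_k(Y_{k+1})-\E_kU_k(Y_{k+1})\big).
\]
Let $Y'_{k+1}$ be a copy of $Y_{k+1}$, conditionally independent of it given $Y_0,\dots,Y_k$. Orthogonality of martingale increments, and then the symmetry between the two copies, give
\[
\|\calM\|_2^2=\sum_{k<n}\E\Var_kU_k(Y_{k+1})=\sum_{k<n}\E\big(U_k(Y'_{k+1})-U_k(Y_{k+1})\big)_+^2.
\]
Apply Lemma \ref{L.couple} at $(t_{k+1},Y_{k+1})$ with $y=Y'_{k+1}-Y_{k+1}$, so that $|y|\le Ch$. By \eqref{markov},
\[
U_k(Y'_{k+1})-U_k(Y_{k+1})\le(P_{k+1}-p)\cdot M_{k+1}^{-1}y+Ch\,\sigma(t_{k+1},Y_{k+1})+Ch^2.
\]
The left side vanishes when $y=0$. Also, both $|P_{k+1}-p|^2$ and $\sigma(t_{k+1},Y_{k+1})^2$ are at most $C\,\E_{k+1}|P_n-p|^2$. Therefore
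\[
\big(U_k(Y'_{k+1})-U_k(Y_{k+1})\big)_+^2\le Ch^2\big(\E_{k+1}|P_n-p|^2+h^2\big)\big(\mathbf 1_{\{Y'_{k+1}\ne Y_k\}}+\mathbf 1_{\{Y_{k+1}\ne Y_k\}}\big).
\]
The first indicator has conditional mean at most $\nu\tau/h$ given $Y_0,\dots,Y_{k+1}$. The second indicators add up to the number $\calN$ of jumps of $Y$. Hence
\[
\|\calM\|_2^2\le Ch^2\,\E\big[(|P_n-p|^2+h^2)(\nu T/h+\calN)\big].
\]
Now $\E\exp(\calN)\le(1+2\nu\tau/h)^n\le\exp(2\nu T/h)$, and so $\E(\calN-2\nu T/h)_+\le1$. Since $|P_n-p|\le C$, we conclude that $\|\calM\|_2^2\le Ch\|P_n-p\|_2^2+Ch^2$. This is \eqref{Mbound}.

\emph{Step 3: absorption.}
On each path, take $z$ in \eqref{star} of length $2C_1\sqrt h$ in the direction of $p-P_n$. By Lemma \ref{L.upper},
\[
2C_1\sqrt h\,|P_n-p|\le|\calM|+Ch\Lambda\exp(\zeta_*/\sqrt h).
\]
Take norms and use \eqref{expmom} and \eqref{Mbound}:
\[
2C_1\sqrt h\,\|P_n-p\|_2\le C_1\sqrt h\,\|P_n-p\|_2+Ch\Lambda.
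\]
This proves the bound on $\|P_n-p\|_2$. The last assertion follows from the identity $\|P_n-p\|_2^2=|\pi(t,x)-p|^2+\sigma(t,x)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.main}]
Part (i) is contained in Lemma \ref{L.upper} and Proposition \ref{P.key}. Inserting the bounds on $\pi$ and $\sigma$ in Lemma \ref{L.couple} gives (iii). For any monotone scheme it also gives
\[
W(t,x+y)-W(t,x)-p\cdot y\le C_\lambda h^{3/2}\Lambda\qquad\text{for }|y|\le\lambda h.
\]
Apply this inequality at $x+y$, with increment $-y$ and some $p'\in D^+v(t,x+y)$. Lemma \ref{L.Lambda}(b) turns the result into the lower bound in (ii).
\end{proof}

\section{Analysis of semi-discrete schemes}\label{sc4}

\subsection{The local estimate}
The constants in Section \ref{sc3} do not depend on $\tau$, so the estimates pass to continuous time.

\begin{theorem}\label{T.semi}
Assume {\rm(A1)} and {\rm(A3)}. Then parts {\rm(i)--(iii)} of Theorem \ref{T.main} hold with $v^h$ in place of $W$, for every $t\in[0,T]$. In particular, for the centered scheme and all $y\in\R^d$,
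\[
\delta_y^2v^h(t,x)\le C\big(|y|^2+\sqrt h\,|y|+h^{3/2}\big).
\]
\end{theorem}

\begin{proof}
Fix $h$ and $t<T$, and take $\tau=(T-t)/n$. The scheme \eqref{disc} is Euler's method for the Lipschitz equation \eqref{semi}. Hence $V(t,\cdot)\to v^h(t,\cdot)$ uniformly as $n\to\infty$. Apply Theorem \ref{T.main} with $W=V$, and pass to a subsequence along which the bounded vectors $\pi$ converge. The last inequality follows from (iii) and $\Lambda_h\le Ch^{-1/2}$.
\end{proof}

The three estimates are stable under uniform perturbations of size $h^2$. They therefore also hold for any PI iterate of the semi-discrete scheme that is within $h^2$ of $v^h$.

\subsection{The optimal semi-concavity constant}
We now answer the question of \cite{TTZ}.

\begin{theorem}\label{T.constant}
Consider the centered scheme.
\begin{enumerate}[\rm(i)]
\item Under {\rm(A1)} and {\rm(A3)}, the functions $v^h(t,\cdot)$ and $V(t,\cdot)$ are $Ch^{-1/2}$-semi-concave on $\R^d$.
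\item Let $d=1$, $T=1/4$, $N=1$ and $c=0$, and let $A$ be a single point. Let $f=f(x)$ be smooth with compact support, with $|f|\le2$ and $f(x)=-x$ on $[-1,1]$. Let $q$ be continuous with compact support, smooth away from $0$, and equal to $-|x|$ on $[-1,1]$. Then {\rm(A1)--(A3)} hold, and there is $c_0>0$ such that for all small $h$,
\[
\sup_{x\in\frac h2\Z}\delta^2_{h/2}v^h(0,x)\ge c_0h^{3/2}.
\]
If moreover $\tau=h/2$ and $T/\tau$ is an integer, then
\[
\sup_{x\in h\Z}\delta_h^2V(0,x)\ge c_0h^{3/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
As in Theorem \ref{T.semi}, it suffices to treat $V$. The argument is a discrete form of the adjoint estimate of Evans \cite{Evans}.

Use the chain of Section \ref{ss.chain} for an optimal policy, and put $z_k^\pm:=V(t_k,\cdot\pm y)-V(t_k,\cdot)$. Testing \eqref{disc} at $Y_k\pm y$ with the action $a_k$ gives
\begin{equation}\label{zk}
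\begin{aligned}
z_k^\pm(Y_k)\le\E_kz_{k+1}^\pm(Y_{k+1})&+g_k(Y_k\pm y)-g_k(Y_k)\\
&+\tau\big(f_k(Y_k\pm y)-f_k(Y_k)\big)\cdot\nabla^hV(t_{k+1},Y_k\pm y).
\end{aligned}
\end{equation}
By Theorem \ref{T.main}(ii) we have $|\nabla^hV|\le C$. Summing \eqref{zk} gives $z_0^\pm(x)\le C|y|$. Since $t$, $x$ and $y$ are arbitrary, $|z_k^\pm|\le C|y|$.

For a suitable $C$, the process $z_k^\pm(Y_k)+C|y|(1+t_k)$ is thus a nonnegative submartingale, bounded by a constant times $|y|$. Considering its square, we get
\[
\sum_{k<n}\E\Var_kz_{k+1}^\pm(Y_{k+1})\le C|y|^2.
\]
For any function $z$, keeping only the two moves $\pm he_i$ in the variance gives
\[
\Var_kz(Y_{k+1})\ge2\tau h\min\{r_{e_i},r_{-e_i}\}\,|\nabla_i^hz(Y_k)|^2,
\]
where the weights are evaluated at $(t_{k+1},Y_k,a_k)$. Add the two inequalities \eqref{zk}, sum over $k$, and use (A3) and \eqref{glaeser}:
\begin{align*}
\delta_y^2V(t,x)&\le C|y|^2+\sum_{k<n}\tau\,\E\big[(Df_k(Y_k)y)\cdot\nabla^h(z_{k+1}^+-z_{k+1}^-)(Y_k)\big]\\
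&\le C|y|^2+C|y|\sum_\pm\sum_{k<n}\tau\,\E\Big(\frac{\Var_kz_{k+1}^\pm(Y_{k+1})}{\tau h}\Big)^{1/2}\le Ch^{-1/2}|y|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
The idea is that the plain sum of the second differences decays in reversed time, while their alternating sum grows. This forces both signs to appear.

Let $\theta:=h/2$, $u(s,x):=v^h(T-s,x)$ and $w:=\delta_\theta^2u$. On $[-1,1]$ we have $\partial_su=-x\nabla^hu+h\Delta^hu$. We use the identities
\begin{gather*}
\delta_\theta^2(xg)=x\,\delta^2_\theta g+\theta\big(g(x+\theta)-g(x-\theta)\big),\\
2h\big(\nabla^hu(x+\theta)-\nabla^hu(x-\theta)\big)=w(x+h)+2w(x+\theta)+2w(x)+2w(x-\theta)+w(x-h).
\end{gather*}
They give, for $|x|\le1/2$,
\begin{equation}\label{w}
\begin{aligned}
\partial_sw=-x\nabla^hw+h\Delta^hw&-\tfrac14\big(w(x+h)+2w(x)+w(x-h)\big)\\
&-\tfrac12\big(w(x+\theta)+w(x-\theta)\big).
\end{aligned}
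\end{equation}
On $\theta\Z\cap[-1/2,1/2]$, the function $w(0,\cdot)$ equals $-h$ at the origin and vanishes elsewhere.

Fix $\phi\in C_c^\infty((-1,1))$ with $0\le\phi\le1$ and $\phi(0)=1$. Let $L\ge1$ be a constant to be chosen, put $r:=L\sqrt h$, and take $h$ so small that $3r\le1/2$. Define
\[
\varphi(s,x):=\phi\big(\exp(-s)\,x/r\big),\qquad\Sigma_\pm(s):=\sum_{j\in\Z}(\pm1)^j\varphi(s,j\theta)\,w(s,j\theta).
\]
By Theorem \ref{T.semi}, $w\le Ch^{3/2}$. The sum of $w$ over consecutive points of $\theta\Z$ telescopes to two first differences, each of size $O(h)$. There are at most $CLh^{-1/2}$ points with $|j\theta|\le3r$. Using $|w|=2w_+-w$, we get
\begin{equation}\label{l1}
\sum_{|j\theta|\le3r}|w(s,j\theta)|\le CLh.
\end{equation}

Differentiate $\Sigma_\pm$ and sum by parts in \eqref{w}. Shifts by $h$ preserve the parity of $j$, and shifts by $\theta$ reverse it. The coefficient of $(\pm1)^jw(s,j\theta)$ is therefore
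\[
\partial_s\varphi+\nabla^h(x\varphi)+h\Delta^h\varphi-\tfrac14\big(\varphi(x+h)+2\varphi(x)+\varphi(x-h)\big)\mp\tfrac12\big(\varphi(x+\theta)+\varphi(x-\theta)\big),
\]
evaluated at $x=j\theta$. It vanishes for $|x|>3r$. Since $\partial_s\varphi=-x\partial_x\varphi$, it equals $\mp\varphi+O(L^{-2})$. By \eqref{l1},
\[
\Sigma_\pm'=\mp\Sigma_\pm+O(h/L),\qquad\Sigma_\pm(0)=-h,
\]
with an implied constant independent of $L$. Consequently
\[
2\sum_{j\text{ odd}}\varphi(T,j\theta)\,w(T,j\theta)=\Sigma_+(T)-\Sigma_-(T)=2h\sinh T+O(h/L).
\]
Fix $L$ so large that the right side is at least $Th$. The sum has at most $CLh^{-1/2}$ nonzero terms, so $w(T,j\theta)\ge c_0h^{3/2}$ for some $j$.

For the second claim, put $w_k:=\delta_h^2V(T-k\tau,\cdot)$ and $n:=T/\tau$. With $\tau=h/2$, the scheme maps $u$ to $\frac12(u(x+h)+u(x-h))+\tau f\nabla^hu$. Hence, for $|x|\le1/2$,
\[
w_{k+1}(x)=\tfrac{1-\tau}2\big(w_k(x+h)+w_k(x-h)\big)-\tau x\nabla^hw_k(x)-\tau w_k(x).
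\]
Put $\Sigma_\pm^k:=\sum_j(\pm1)^{j+k}\varphi(k\tau,jh)w_k(jh)$, so that $\Sigma^0_\pm=-2h$. The bound \eqref{l1} holds for $w_k$ on $h\Z$, by Theorem \ref{T.main}. The same summation by parts gives, once $\tau\le L^{-2}$,
\[
\Sigma_\pm^{k+1}=(1\mp\tau)\Sigma_\pm^k+O(\tau h/L).
\]
Therefore
\[
2\sum_{j+n\text{ odd}}\varphi(T,jh)\,w_n(jh)=2h\big[(1+\tau)^n-(1-\tau)^n\big]+O(h/L)\ge4Th+O(h/L),
\]
and we conclude as before.
\end{proof}

\begin{remark}
The example shows that the second difference bounds in Theorems \ref{T.main} and \ref{T.semi} are attained, up to a constant, when $|y|$ is comparable to $h$. It relies on an oscillation that the scheme does not damp. For \eqref{LF} this oscillation has period $h$. For \eqref{disc} with $\kappa_0=0$ it is the odd-even mode of the grid.
\end{remark}

\section{Convergence of the policy}\label{sc5}

\subsection{Convergence and total variation of the gradients}
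In this subsection $u^h$ denotes either $v^h$ or the value of an accurate policy. In the second case, times are taken in $\NT$.

\begin{theorem}\label{T.grad}
Assume {\rm(A1)} and {\rm(A3)}, and let $R\ge1$.
\begin{enumerate}[\rm(i)]
\item For every monotone scheme, if $v(t,\cdot)$ is differentiable at $x$ and $(t_h,x_h)\to(t,x)$ as $h\to0$, then $\nabla^hu^h(t_h,x_h)\to\nabla v(t,x)$.
\item For every monotone scheme, every $t$ and every $1\le s<\infty$,
\[
\|\nabla^hu^h(t,\cdot)-\nabla v(t,\cdot)\|_{L^s(B_R)}\le CR^{d/s}h^{1/(2s)}.
\]
Moreover, for almost every $x$ we have $|\nabla^hu^h(t,x)-\nabla v(t,x)|\le C_{t,x}\sqrt h$, with $C_{t,x}$ independent of $h$.
\item For the centered scheme, every $t$ and every grid $G$,
\[
h^d\sum_{x\in G\cap B_R}\ \sum_{i,j=1}^d|D_i^hD_j^hu^h(t,x)|\le CR^d.
\]
\end{enumerate}
If {\rm(A2)} also holds, then {\rm(i)} and {\rm(ii)} hold for the policy $\alpha(t,x,\nabla^hu^h)$, with limit $\alpha(t,x,\nabla v)$. For the centered scheme, the total variation of this policy on $G\cap B_R$ is bounded uniformly in $h$.
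\end{theorem}

\begin{proof}
By Theorems \ref{T.main} and \ref{T.semi}, $|\nabla^hu^h(t,x)-p|\le C\sqrt h\Lambda_h(t,x)$ for each $p\in D^+v(t,x)$. Parts (i) and (ii) follow from Lemma \ref{L.Lambda}(c) and (d). For the $L^s$ bound we use $(\sqrt h\Lambda_h)^s\le C^s\sqrt h\Lambda_h$.

For (iii), drop $t$ from the notation, and let $\pi(x)$ be the vector in Theorem \ref{T.main}(iii). For a suitable $C_2$ and all $y\in h\Z^d$ with $|y|\le2h$,
\[
S(x,y):=u^h(x)+\pi(x)\cdot y-u^h(x+y)+C_2h^2\Lambda_h(x)\ge0.
\]
We have $S(x,y)+S(x,-y)=2C_2h^2\Lambda_h(x)-\delta_y^2u^h(x)$. Multiply by the cutoff $\varphi$ from Lemma \ref{L.Lambda}, sum over $G$, and move $\delta_y^2$ onto $\varphi$. Since $u^h$ is bounded, Lemma \ref{L.Lambda}(c) gives
\[
h^d\sum_{x\in G\cap B_R}S(x,y)\le CR^dh^2.
\]
Now (iii) follows from the identity
\[
h^2D_i^hD_j^hu^h(x)=S(x,he_i)+S(x,he_j)-S(x,he_i+he_j)-C_2h^2\Lambda_h(x).
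\]
The statements on policies follow because $\alpha$ is Lipschitz.
\end{proof}

\begin{remark}
Condition (A2) is not needed for the convergence of the computed actions. By Theorem \ref{T.main}(ii), $|\calL_{t,a}u^h-f\cdot p|\le C\sqrt h\Lambda_h$ for all $a\in A$ and $p\in D^+v(t,x)$. So any action selected by the scheme minimizes $c+p\cdot f$ up to $C\sqrt h\Lambda_h$. In the situation of (i), every limit point of these actions is a minimizer in $H(t,x,\nabla v(t,x))$. The actions converge whenever that minimizer is unique.
\end{remark}

\begin{remark}
The $L^s$ rate in (ii) is optimal, for the same reason as in the theory of conservation laws \cite{TT}. In Theorem \ref{T.constant}(ii), replace $f$ by $0$. Then $v=q$, and the central limit theorem gives $\nabla^hv^h(0,\sqrt hz)\to-\E\sign(z+Z)$, where $Z$ is a centered Gaussian of variance $2T$. This limit differs from $-\sign z$. By Fatou's lemma, the error in $L^s(B_1)$ is at least a positive multiple of $h^{1/(2s)}$.
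\end{remark}

\subsection{Cost of the computed controls}
We now measure the cost of the computed controls in the original deterministic problem. The first construction simulates the chain and replays its actions, in the spirit of control with a guide \cite{KS}. It applies to bang-bang problems.

\begin{theorem}\label{T.replay}
Assume {\rm(A1)} and {\rm(A3)}. Let $\mu$ be an accurate policy for a monotone scheme, and let $a^Y$ be the random control generated by its chain from $(t,x)\in\NT\times\R^d$. Then
\[
0\le\E J(t,x,a^Y)-v(t,x)\le Ch\Lambda_h(t,x).
\]
In particular, the expected excess cost is $O(h)$ in $L^1_{\rm loc}$ and at almost every $x$.
\end{theorem}

\begin{proof}
Take $\xi=0$ in Lemma \ref{L.lin}. Since $\zeta$ is a martingale,
\[
\E\sum_k\ell_k\cdot\zeta_k=\E[P_n\cdot\zeta_n]=\E[(P_n-p)\cdot\zeta_n].
\]
Hence $\E J(t,x,a^Y)\le W(t,x)+\|P_n-p\|_2\|\zeta_n\|_2+Ch$. The result follows from Lemma \ref{L.upper}, Proposition \ref{P.key} and \eqref{expmom}.
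\end{proof}

The second construction gives a feedback. Consider the centered semi-discrete scheme. By Theorem \ref{T.semi} and $\Lambda_h\le Ch^{-1/2}$, there is $K_0$ such that each $(t,x)$ admits a vector $\pi$ with
\begin{equation}\label{touch}
v^h(t,x+y)\le v^h(t,x)+\pi\cdot y+K_0|y|^2+Ch\qquad\text{for all }y\in\R^d.
\end{equation}
Fix $K_1\ge K_0$. Let $\hat v^h(t,\cdot)$ be the infimum of all functions $K_1|x|^2+(\text{affine})$ that lie above $v^h(t,\cdot)$ on $h\Z^d$. This envelope uses only the grid values. Let $w^h(t,\cdot)$ be its convolution with a standard mollifier of radius $h$.

Feedbacks built from semi-concave approximations are also considered in \cite{KV}. The proof below combines the one-sided divergence bound of \cite{LT} with Theorem \ref{T.grad}(iii).

\begin{theorem}\label{T.feedback}
Assume {\rm(A1)--(A3)}. Let $J^h(t,x)$ be the cost of the closed-loop trajectory from $(t,x)$ under the feedback $\hat\alpha(s,x):=\alpha(s,x,\nabla w^h(s,x))$. Then $J^h\ge v$, and for all $t\in[0,T]$ and $R\ge1$,
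\[
\int_{B_R}\big(J^h(t,x)-v(t,x)\big)\,dx\le C(R,K_1)\,h.
\]
\end{theorem}

\begin{proof}
In this proof, constants may depend on $R$ and $K_1$. Write $w:=w^h$.

By \eqref{touch}, $\hat v^h\le v^h+Ch$. For the reverse bound, write $x$ as a convex combination of the vertices of its grid cell. Since $v^h$ oscillates by at most $Ch$ on a cell, we get $\hat v^h\ge v^h-Ch$. Thus $\hat v^h(s,\cdot)$ is bounded and $K_1$-semi-concave, and hence Lipschitz. It follows that
\begin{equation}\label{wprop}
|w-v^h|\le Ch,\qquad|\nabla w|\le C,\qquad D^2w\le2K_1I,\qquad\|D^2w(s,\cdot)\|_{L^1(B_{R'})}\le C_{R'}.
\end{equation}
The last bound comes from integrating the trace of $2K_1I-D^2w\ge0$.

By (A2), $H_p=f(s,x,\alpha(s,x,p))$ is Lipschitz in $(x,p)$. The closed-loop field is $b:=H_p(s,x,\nabla w)$. It is bounded, continuous, and Lipschitz in $x$ for fixed $h$, with $|Db|\le C(1+|D^2w|)$. Since $H$ is concave in $p$,
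\[
\dv b=\tr H_{px}+\tr(H_{pp}D^2w)\ge-C.
\]
To justify this computation, mollify $H_p$ in $(x,p)$ and pass to the limit in the sense of distributions.

The closed-loop flow $X_s$ from time $t$ therefore has Jacobian at least $1/C$. The map $(s,x)\mapsto(s,X_s(x))$ is locally bi-Lipschitz. So the chain rule and \eqref{HJ} give, for almost every $x$,
\[
J^h(t,x)-v(t,x)=\int_t^TQ(s,X_s(x))\,ds,\qquad Q:=c(s,x,\hat\alpha)+b\cdot\nabla v-H(s,x,\nabla v)\ge0.
\]
Let $\varphi\ge0$ be a smooth cutoff equal to $1$ on $B_{R+T\|f\|_\infty}$. It suffices to prove that $\int_t^T\!\int\varphi Q\le Ch$. Omitting $(s,x)$ from the notation, we split
\[
Q=\big[H(\nabla^hv^h)-H(\nabla v)\big]+b\cdot\nabla(v-w)+\big[H(\nabla w)-H(\nabla^hv^h)\big]=:Q_1+Q_2+Q_3.
\]

By \eqref{HJ}, \eqref{LF} and the bound $v^h\le v+Ch$,
\[
\int_t^T\!\!\int\varphi Q_1=\int\varphi\,(v^h-v)(t,\cdot)-Nh\int_t^T\!\!\int v^h\Delta^h\varphi\le Ch.
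\]

For a suitable $C_3$, the function $\omega:=v-w+C_3h$ satisfies $0\le\omega\le Ch\Lambda_h$, by \eqref{wprop} and Theorem \ref{T.semi}. Hence, at each time,
\[
\int\varphi Q_2=-\int\omega\,(\varphi\dv b+b\cdot\nabla\varphi)\le C\int_{\operatorname{supp}\varphi}\omega\le Ch.
\]

Finally, $Q_3\le b\cdot(\nabla w-\nabla^hv^h)+C|\nabla w-\nabla^hv^h|^2$, because $H_p$ is Lipschitz. By \eqref{wprop}, the difference $\nabla w-\nabla^hw$ is bounded, and it is $O(h)$ in $L^1_{\rm loc}$. With $g:=w-v^h$, we obtain
\[
\int\varphi Q_3\le Ch+\int\varphi\,(b+C\nabla^hg)\cdot\nabla^hg=Ch-\sum_{i=1}^d\int g\,\nabla_i^h\big(\varphi\,(b_i+C\nabla_i^hg)\big).
\]
Here $|g|\le Ch$ and $|\nabla^hg|\le C$. The functions $\nabla_i^hb_i$ and $\nabla_i^h\nabla_i^hw$ are bounded in $L^1_{\rm loc}$ by \eqref{wprop}. So is $\nabla_i^h\nabla_i^hv^h$, by Theorem \ref{T.grad}(iii) averaged over all grids. Therefore $\int\varphi Q_3\le Ch$, and the proof is complete.
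\end{proof}

\section{Conclusion}\label{sc6}

For state-dependent dynamics, the centered scheme is not uniformly semi-concave. Under (A1) and (A3), its second differences at the mesh scale are nevertheless bounded above by the locally integrable function $C\Lambda_h$. This estimate and the accompanying gradient bound give uniform $BV$ bounds and optimal gradient rates, and they lead to controls that are optimal to first order on average.

Three questions are not settled here. First, our counterexample uses either two interlaced grids or the case $\kappa_0=0$. We do not know whether the semi-discrete solution, restricted to a single grid in dimension $d\ge2$, is always uniformly semi-concave. Second, the $BV$ bound uses \eqref{glaeser}, which fails for the pure upwind scheme. For that scheme we have proved the gradient estimates but not the $BV$ bound. Third, Theorem \ref{T.feedback} concerns the feedback obtained from the envelope of $v^h$. We have not shown that the same average rate holds without this last step.

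\end{document}
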